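\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Cost of Enforcing Constraints\\ in Non-Convex Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Context}

Requirements such as fairness are usually imposed on a Machine Learning model through penalty terms. Given a loss $L$, violation indices $C=(C_1,\dots,C_m)$ and thresholds $\theta$, one would like to solve the first problem below, and solves instead the second one for several multiplier vectors $\lambda\ge0$:
\[
{\bf PC}(\theta):\ \min_w\{L(w)\mid C(w)\le\theta\},
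\qquad\qquad
{\bf PR}(\lambda):\ \min_w\{L(w)+\lambda^\top C(w)\}.
\]
Both $L$ and $C$ are typically averages over data. For example, if the model outputs $f(x;w)\in[0,1]$, nearly balanced predictions are obtained by bounding
\begin{equation}\label{eq:balance}
C_1(w)=\E f(x;w)-\tfrac12,\qquad C_2(w)=\tfrac12-\E f(x;w).
\end{equation}

Lombardi, Baldo, Borghesi and Milano \cite{lbbm} showed that, for non-convex models, the search over $\lambda$ can miss constrained optima. They noted that it may also need unbounded multipliers, or become exhaustive when training is only local, and they called for other algorithms. Known global remedies return a mixture of models or need a very rich model class, and they assume that PR can be solved globally (see e.g.\ \cite{agarwal,cotter,chamon}). Networks, however, are trained by stochastic gradients, up to a stationary point. The practical form of the question is therefore: \emph{how many samples does it take to train one model to a feasible stationary point of PC, and is this more than for a single run on PR?}

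Let $\eps$ be the tolerance on the gradient, and $\kappa$ the slack within which a constraint counts as tight. For smooth or weakly convex functions, one run on PR takes $\Theta(\eps^{-4})$ samples \cite{dd,arjevani}. For PC with sampled weakly convex constraints, the best bounds we know of are of order $\eps^{-6}$, and they need a constraint qualification \cite{mly,bdl,liuxu}. Bounds of order $\eps^{-5}$ are known when the individual samples are smooth \cite{li,aw}. For functions that are only Lipschitz, as with ReLU networks, PR was settled in \cite{cmo}, and PC was treated with exact values and gradients in \cite{gj}. We know of no lower bound for sampled constraints that exceeds the unconstrained one.

We close this gap. For smooth or weakly convex problems and $\kappa\gtrsim\eps^2$, the optimal number of samples is
\begin{equation}\label{eq:main}
\widetilde\Theta(\eps^{-4})\quad\text{for one constraint},
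\qquad\qquad
\widetilde\Theta(\eps^{-4}+\eps^{-1}\kappa^{-2})\quad\text{for two or more}.
\end{equation}
In more detail:
\begin{itemize}
\item \emph{Any number of constraints can be enforced at the cost of one regularized run}, up to logarithms, when $\kappa\ge\eps^{3/2}$. The output is one exactly feasible model, and no qualification or bound on the multipliers is needed (Theorem~\ref{thm:upper}).
\item With one constraint, \emph{a single run passes through a solution for every threshold} (Theorem~\ref{thm:path}).
\item With two constraints the second term of \eqref{eq:main} is unavoidable (Theorem~\ref{thm:two}). At the tolerance $\kappa=\eps^2$ of \cite{bdl,jg}, \emph{the complexity is $\widetilde\Theta(\eps^{-5})$}. With logarithmically many constraints, this remains true under a uniform qualification (Theorem~\ref{thm:cq}).
\end{itemize}
The first three theorems also cover functions that are only Lipschitz.

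\section{Analysis}

Write $F_0=L$ and $F_j=C_j$. All these functions are $G$-Lipschitz on $\R^d$. Let $\partial F$ be the Clarke subdifferential, and $\partial_rF(w)$ the convex hull of the sets $\partial F(z)$ with $\|z-w\|\le r$. We denote by $\nabla F_j$ a fixed Borel selection of $\partial F_j$. As in \cite{cmo}, we assume that
\begin{equation}\label{eq:ftc}
F_j(w')-F_j(w)=\E\ip{\nabla F_j(z)}{w'-w}\qquad\text{for $z$ uniform on the segment }[w,w'].
\end{equation}
This holds automatically for weakly convex functions, and for semialgebraic ones such as the empirical hinge loss of a ReLU network \cite{bp}.

A \emph{sample} at a point $w$ chosen by the algorithm is a fresh draw of vectors $g_0,\dots,g_m$ and numbers $c_1,\dots,c_m$ with
\[
\E g_j=\nabla F_j(w),\qquad \E\|g_j\|^2\le G^2,\qquad
\E c_j=C_j(w),\qquad \E(c_j-C_j(w))^2\le\sigma^2 .
\]
We are given a feasible point $w_0$, e.g.\ a constant predictor for \eqref{eq:balance}, and a bound $\Delta\ge L(w_0)-L(w)$ valid for all feasible $w$. We take $\eps\le G$. A tilde hides logarithmic factors.

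Call $v$ \emph{$r$-stationary} for $\theta$ if $C(v)\le\theta$ and there are a probability vector $(\gamma_0,\dots,\gamma_m)$ and vectors $\omega_j\in\partial_rF_j(v)$ such that
\[
\Big\|\sum_{j=0}^m\gamma_j\omega_j\Big\|\le\eps,
\qquad
C_j(v)\ge\theta_j-\kappa\quad\text{whenever $j\ge1$ and $\gamma_j>0$}.
\]
These are approximate Fritz John conditions. We treat two settings, modelled on \cite{jg} and \cite{gj}:
\begin{itemize}
\item[(W)] Each $F_j+\frac\rho2\|\cdot\|^2$ is convex, which holds in particular if $\nabla F_j$ is $\rho$-Lipschitz. We set $r=\eps/(2\rho)$ and take $\kappa\ge\eps^2/\rho$. A \emph{solution} is a feasible point within distance $r$ of a $0$-stationary point.
\item[(L)] No further assumption is made. We are given $r>0$ and take $\kappa\ge6Gr$. A \emph{solution} is an $r$-stationary point.
\end{itemize}
Every local optimum of PC is a solution, whether or not it minimizes some PR$(\lambda)$.

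A qualification turns these conditions into KKT conditions. Suppose that all convex combinations of the $\omega_j$ of the $\kappa$-tight constraints have norm at least $\mu\in[2\eps,G]$. Then $(1-\gamma_0)\mu-\gamma_0G\le\eps$, so $\gamma_0\ge\mu/(4G)$. The multipliers $\lambda_j=\gamma_j/\gamma_0$ then sum to at most $4G/\mu$, and leave a residual of at most $4G\eps/\mu$.

Our benchmark is the case $m=0$. There $\Omega(\Delta G^2/(r\eps^3))$ samples are necessary in both settings, for small $\eps$, provided that $G^2$ exceeds a constant multiple of $\Delta\eps/r$. This is the bound of \cite{arjevani}, as adapted to Lipschitz functions in \cite{cmo}. The lower bound $\eps^{-4}$ in \eqref{eq:main} refers to this range.

\paragraph{Regularized and Constrained Steps}

Our basic tool is a short run of stochastic gradient descent on a regularized loss whose multipliers change at every round. It uses no function values. Its input is a point $w$ and a vector $s\ge0$, which tells how much each constraint is allowed to grow. Put
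\[
s_0=0,\qquad A=\{j\ge0: s_j<3Gr\},\qquad \eta=\eps r/32 .
\]

\begin{lemma}\label{lem:step}
In both settings there is a routine {\sc step}$(w,s)$ that uses $O\big(G^2\eps^{-2}\log(2(m+1)/p)\big)$ samples and, with probability at least $1-p$, does one of the following.
\begin{itemize}
\item It \emph{moves} to a point $w'$ with $\|w'-w\|\le r$ and $F_j(w')\le F_j(w)+s_j-\eta$ for all $j\ge0$.
\item It \emph{stops}, and $w$ is a solution for every $\theta\ge C(w)$ such that $\theta_j-C_j(w)\le s_j+\kappa/2$ for all $j\in A\setminus\{0\}$.
\end{itemize}
\end{lemma}

The routine follows the method of feasible directions \cite{zout}. In setting (L) it builds on the online-to-non-convex conversion of \cite{cmo}. In setting (W) it solves a proximal subproblem, related to those of \cite{mly,bdl,jg}, by the saddle point method of \cite{njls}.

\begin{proof}
Let $1\le\Lambda\le K$, and put $B=G\sqrt{K/\Lambda}$ and $\xi=G\sqrt{\Lambda/K}$. Suppose that adapted random vectors $X_1,\dots,X_K$ have norms $O(B)$ and conditional second moments $O(G^2)$. Bernstein's inequality for martingales in Hilbert space \cite{pinelis}, applied to $X_t$ and to $\|X_t\|^2$, gives with probability $1-O(e^{-\Lambda})$
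\begin{equation}\label{eq:bern}
\max_{k\le K}\Big\|\sum_{t\le k}(X_t-\E_{t-1}X_t)\Big\|=O(K\xi),
\qquad \sum_{t\le K}\|X_t\|^2=O(KG^2).
\end{equation}
We clip every sampled gradient to norm $B$, which changes its mean by at most $G^2/B=\xi$. Take $\Lambda$ a large multiple of $\log(2(m+1)/p)$, and $K$ a large multiple of $G^2\Lambda/\eps^2$. Then the $O(m+1)$ uses of \eqref{eq:bern} below all hold with probability $1-p$, and every error $O(\xi)$ is at most $\eps/128$.

We maintain a point $u_t$ of the unit ball and a probability vector $\gamma_t$ on $A$, starting from $0$ and from the uniform vector. Given a direction $\hat g_t$ and gains $x_{t,j}$, specified below, we update
\[
u_{t+1}=\mathrm{Proj}\Big(u_t-\frac{\hat g_t}{5B}\Big),
\qquad
\gamma_{t+1,j}\propto\gamma_{t,j}\exp\Big(\frac{x_{t,j}}{5B}\Big).
\]
The gains will satisfy $|x_{t,j}|\le5B$. The usual regret bounds for these updates \cite{hazan} give, for $\|u\|\le1$ and $j\in A$,
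\begin{align}
\sum_t\ip{\hat g_t}{u_t-u}&\le\frac{5B}2+\frac1{10B}\sum_t\|\hat g_t\|^2=O(K\xi),\label{eq:ogd}\\
\sum_t\big(x_{t,j}-\ip{\gamma_t}{x_t}\big)&\le5B\ln|A|+\frac1{5B}\sum_{t,i}\gamma_{t,i}x_{t,i}^2=O(K\xi).\label{eq:hedge}
\end{align}
The final estimates use \eqref{eq:bern}. For $j\notin A$, any move of length at most $r$ raises $F_j$ by at most $Gr\le s_j-\eta$. So a move has to be checked only on $A$.

\emph{Setting (L).} Let $v_1=w$ and $v_{t+1}=v_t+(r/K)u_t$. Sample gradients $g_{t,j}$ at a uniform point $z_t$ of $[v_t,v_{t+1}]$, and use
\[
\hat g_t=\sum_{j\in A}\gamma_{t,j}g_{t,j},\qquad x_{t,j}=\ip{g_{t,j}}{u_t}.
\]
Let $\bar g$ be the average of the $\hat g_t$, and $w'=v_{K+1}$. Applying in turn \eqref{eq:ftc} with \eqref{eq:bern}, then \eqref{eq:hedge}, then \eqref{eq:ogd}, we get for $j\in A$
\[
\frac{F_j(w')-F_j(w)}r\le\frac1K\sum_tx_{t,j}+O(\xi)
\le\frac1K\sum_t\ip{\hat g_t}{u_t}+O(\xi)\le-\|\bar g\|+O(\xi).
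\]
If $\|\bar g\|>\eps/2$, then $w'$ is a valid move. Otherwise we stop. By \eqref{eq:bern}, the vector $K^{-1}\sum_{t,j}\gamma_{t,j}\nabla F_j(z_t)$ then has norm at most $\eps/2+O(\xi)\le\eps$. It has the form $\sum_j\gamma_j\omega_j$, where $\gamma$ is the average of the $\gamma_t$ and $\omega_j\in\partial_rF_j(w)$. For $\theta$ as in the statement, each constraint in $A$ has slack at most $3Gr+\kappa/2\le\kappa$. Hence $w$ is a solution.

\emph{Setting (W).} On the unit ball define
\[
\psi_j(u)=\frac{F_j(w+ru)-F_j(w)-s_j}r+\frac\eps2\|u\|^2,
\qquad H(u)=\max_{j\in A}\psi_j(u).
\]
These functions are $(\eps/2)$-strongly convex, since $\rho r=\eps/2$. Sample $g_{t,j}$ at $w+ru_t$, and $g'_{t,j}$ at a uniform point of $[w,w+ru_t]$. Use
\[
\hat g_t=\sum_{j\in A}\gamma_{t,j}g_{t,j}+\eps u_t,
\qquad
x_{t,j}=\ip{g'_{t,j}}{u_t}-\frac{s_j}r+\frac\eps2\|u_t\|^2 .
\]
Up to the clipping bias, their means are a subgradient of $\ip{\gamma_t}{\psi}$ at $u_t$ and the values $\psi_j(u_t)$. Let $\bar u$ be the average of the $u_t$, and let $u^*$ minimize $H$. Convexity and \eqref{eq:bern}--\eqref{eq:hedge} give
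\[
H(\bar u)\le\frac1K\sum_t\ip{\gamma_t}{\psi(u_t)}+O(\xi)
\le\frac1K\sum_t\ip{\gamma_t}{\psi(u^*)}+O(\xi)\le H(u^*)+\frac\eps{128}.
\]
With $K$ more samples on $[w,w+r\bar u]$, estimate $H(\bar u)$ within $\eps/128$. If the estimate is at most $-5\eps/128$, then $H(\bar u)\le-\eps/32$ and $w+r\bar u$ is a valid move. Otherwise we stop, and $H>-\eps/16$ on the whole ball.

In that case let $\theta$ be as in the statement. Put $s'_0=0$, put $s'_j=\min\{s_j,\theta_j-C_j(w)\}$ for the constraints in $A$, and put $s'_j=\theta_j-C_j(w)$ for the others. Then
\begin{equation}\label{eq:sprime}
\theta_j-\kappa/2\le C_j(w)+s'_j\le\theta_j\qquad(j\ge1).
\end{equation}
Define $H'$ like $H$, but using $s'$ and all indices $0,\dots,m$. We have $H'\ge H$ and $H'(0)=0$. By strong convexity, the minimizer $\hat u$ of $H'$ satisfies $\frac\eps4\|\hat u\|^2\le\frac\eps{16}$, so $\|\hat u\|\le\frac12$.

Let $v=w+r\hat u$. Since $\hat u$ is an interior minimizer, $\sum_j\gamma_j\omega_j=-\eps\hat u$ for some $\omega_j\in\partial F_j(v)$ and some $\gamma$ supported on the indices that attain the maximum. For such an index,
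\[
F_j(v)-F_j(w)-s'_j\ge-r\Big(\frac\eps{16}+\frac\eps8\Big)\ge-\frac\kappa2 .
\]
For every index, the left side is at most $0$, because $H'(\hat u)\le0$. Together with \eqref{eq:sprime}, this shows that $v$ is $0$-stationary.
\end{proof}

\paragraph{Any Number of Constraints}

Algorithm~\ref{alg:main} repeats the routine, using a cautious estimate of the current slack.

\begin{algorithm}[tb]
\caption{\sc descend$(w_0,\theta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $w\gets w_0$
\LOOP
\STATE Update estimates $y_j$ of $C_j(w)$, accurate to $\kappa/4$
\STATE $s_j\gets\max\{0,\theta_j-y_j-\kappa/4\}$ for $j=1,\dots,m$
\STATE Run {\sc step}$(w,s)$; return $w$ if it stops, and set $w\gets w'$ if it moves
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In both settings, with probability at least $1-p$, all iterates of Algorithm~\ref{alg:main} are feasible and it returns a solution after
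\[
\widetilde O\Big(\frac{\Delta G^2}{r\eps^3}+\frac{\Delta G\sigma}{\eps\kappa^2}+\frac{G^2}{\eps^2}+\frac{\sigma^2}{\kappa^2}\Big)
\]
samples. The bound is logarithmic in $m$ and $1/p$, and independent of $d$.
\end{theorem}

\begin{proof}
If $w$ is feasible and the estimates are accurate, then $s_j\le\theta_j-C_j(w)\le s_j+\kappa/2$. By Lemma~\ref{lem:step}, a stop returns a solution, while a move preserves feasibility and lowers $L$ by $\eta$. There are thus at most $T=\lfloor\Delta/\eta\rfloor$ moves. The calls to {\sc step} account for the first and third terms.

It remains to implement line 3. We use a recursive estimator with resets, in the manner of \cite{spider,zx,liuxu}. Group the iterations into epochs of length $P=\max\{1,\lceil\sigma/(Gr)\rceil\}$. Let $\Lambda$ be a large multiple of $\log(2(m+1)(T+1)/p)$.

At the start of an epoch, estimate $C(w)$ within $\kappa/8$ by a median of means, using $O(\Lambda(1+\sigma^2/\kappa^2))$ samples. After a move inside the epoch, draw $n\ge\Lambda$ samples at uniform points of $[w,w']$, and add the average of $\ip{g_j}{w'-w}$ to $y_j$.

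Clip these gradients as before, with $K=(P-1)n$. By \eqref{eq:ftc} and \eqref{eq:bern}, the error added during the epoch is
\[
O\big(Gr\sqrt{(P-1)\Lambda/n}\big)=O\big(\sqrt{\sigma Gr\Lambda/n}\big).
\]
This is at most $\kappa/8$ for some $n=O(\Lambda(1+\sigma Gr/\kappa^2))$. There are at most $T/P+1$ epochs, so line 3 uses $\widetilde O(1+T+T\sigma Gr/\kappa^2+\sigma^2/\kappa^2)$ samples in all. Since $Tr\le32\Delta/\eps$, a union bound completes the proof.
\end{proof}

In setting (W), the theorem gives $\widetilde O(\eps^{-4}+\eps^{-1}\kappa^{-2})$. Progress in $L$ is never inferred from noisy values, which serve only to measure the slack.

\paragraph{One Constraint, All Thresholds}

With a single constraint, the run needs to know neither the slack nor the threshold.

\begin{theorem}\label{thm:path}
Let $m=1$ and $\Delta\ge L(w_0)-\inf L$. In both settings, one run with
$\widetilde O\big(\Delta G^2/(r\eps^3)+G^2/\eps^2\big)$
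gradient samples produces a list of models that, with probability at least $1-p$, contains a solution for every $\theta\ge C(w_0)$ simultaneously. For a given $\theta$, such a solution can then be selected with probability $1-p$ using $\widetilde O(1+\sigma^2/\kappa^2)$ further samples.
\end{theorem}

\begin{proof}
Let $I=\lceil3Gr/\eta\rceil$. At the current point $w$, proceed as follows.
\begin{enumerate}
\item Run {\sc step}$(w,I\eta)$. If it stops, append $w$ to the list with \emph{range} $\infty$, and end the run.
\item Otherwise run {\sc step}$(w,0)$. If it moves, take that move.
\item Otherwise bisect on $\{0,\dots,I\}$ to find an $i$ such that the call with $i\eta$ stops and the call with $(i+1)\eta$ moves. Append $w$ with range $i\eta$, and take that move.
\end{enumerate}
The bisection needs no monotonicity, since it only keeps one endpoint of each kind. Every move lowers $L$ by $\eta$, which gives the sample bound.

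Let $z_1,\dots,z_J$ be the list and $R_1,\dots,R_J$ the ranges, so that $R_J=\infty$. A move in case 2 lowers $C$, and a move in case 3 raises it by at most $i\eta$. Hence
\[
C(z_1)\le C(w_0),\qquad C(z_{k+1})\le C(z_k)+R_k .
\]
By Lemma~\ref{lem:step}, $z_k$ is a solution whenever $C(z_k)\le\theta\le C(z_k)+R_k+\kappa/2$. These intervals cover $[C(w_0),\infty)$.

To select, call index $1$ \emph{low} and index $J+1$ \emph{high}. Call any other index $k$ low if an estimate of $C(z_k)$, accurate to $\kappa/4$, is at most $\theta-\kappa/4$, and high otherwise. Bisection finds a low index $k$ followed by a high one. Then $C(z_k)\le\theta$, and either $k=J$ or $\theta<C(z_{k+1})+\kappa/2\le C(z_k)+R_k+\kappa/2$.
\end{proof}

The search over $\lambda$ is thus replaced by one run, which also reaches optima that no multiplier can. For example, let $C(w)=w$ on $\R$. Let $L(w)$ equal $-w$ for $w\le0$, $-w-w^2$ on $[0,1]$, and $-2$ for $w\ge1$. For $0<\theta<1$ the optimum of PC is $w=\theta$. It is not even a local minimum of any PR$(\lambda)$, by strict concavity. For $\eps<1$ and $w_0=0$, the list obtained in setting (W) contains a point within $r+\kappa$ of each of these optima.

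\paragraph{One vs Two Constraints}

We now show that the second term of Theorem~\ref{thm:upper} is necessary. Fix positive $G,\sigma,\Delta$ and, in setting (W), $\rho$. Let $\eps$ be small enough in terms of these, and let $\kappa\le\eps^{3/2}$. An algorithm may be randomized, may sample at infeasible points, and may also read the exact value of $L$. It \emph{succeeds with $N$ samples} if, on every instance, it uses at most $N$ samples and returns a solution with probability at least $1/2$.

Our instances have $\theta=0$. We first build them in normalized units, where their gradients are $K_0$-Lipschitz for an absolute constant $K_0\ge1$. Given $\delta\le1$, we then replace each function $F$ by $UF(\cdot/\ell)$, where
\begin{equation}\label{eq:scale}
\ell=\frac{K_0\kappa}{\delta\eps},\qquad U=\frac{\ell\eps}\delta=\frac{K_0\kappa}{\delta^2},
\qquad\text{and we put}\quad R=\frac\sigma{G\ell}.
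\end{equation}
The gradients are multiplied by $\eps/\delta$ and become $(\eps^2/\kappa)$-Lipschitz, as allowed in (W). In both settings $\eps r\le\kappa$, so $r/\ell\le\delta/K_0$. Therefore, in normalized units, every solution is within distance $1$ of a point at which, for some probability vector $\gamma$,
\begin{equation}\label{eq:weak}
\max_jC_j\le\delta,\qquad \sum_{j\ge1}\gamma_j|C_j|\le\delta,\qquad
\Big\|\sum_{j\ge0}\gamma_j\nabla F_j\Big\|\le2\delta .
\end{equation}
We use nothing else about solutions. The lower bounds thus also hold if violations of size $\kappa$ are accepted, and for approximate KKT points.

Noise is produced by \emph{hiding} a number $x\in[-1,1]$. This means replacing it by $\zeta/\beta$, where $\beta\le1$ and $\zeta=\pm1$ is a fresh coin of mean $\beta x$. The result is unbiased and has error at most $2/\beta$. The Kullback--Leibler divergence of this coin from a fair one is at most $\beta^2$.

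Finally, fix a smooth non-decreasing $\alpha$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Let $S$ be the odd function whose derivative is $1$ on $[0,2]$, $(6-u)/4$ on $[2,6]$, and $0$ afterwards. Thus $S(u)=u$ on $[-2,2]$ and $S(u)=4$ for $u\ge6$.

\begin{theorem}\label{thm:two}
In both settings, an algorithm that succeeds with $N$ samples for $m=2$ has
\[
N=\Omega\Big(\frac{\Delta G\sigma}{\eps\kappa^2}\Big).
\]
\end{theorem}

The feasible set will be a narrow corridor that turns left or right $M$ times. Each turn is decided by a small, slowly varying offset between the two constraints. Every solution lies at the end of the corridor, and so reveals all the turns.

\begin{proof}
\emph{The instance.} The variables are $t\in\R$ and $x\in\R^M$, and $b\in\{\pm1\}^M$ is uniform. Our $\delta$ will be an absolute constant, so $R>6$ for small $\eps$. The function $q_a(u)=S(u-a)+S(u+a)$ is non-decreasing and satisfies
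\begin{equation}\label{eq:q}
q_4(u)=u\quad(|u|\le6),\qquad q_a(\pm a+u)=\pm4+u\quad(a\ge4,\ |u|\le2).
\end{equation}
\emph{Stage $k$} is the interval $5(k-1)R\le t\le5kR$, with the first and last stages extended to infinity. In it, the five clocks $a_{ki}=\alpha(t/R-5(k-1)-(i-1))$, $i=1,\dots,5$, rise from $0$ to $1$ one after the other. This divides the stage into five \emph{phases}. Put $B_0=1$ and $B_k=1-\alpha(\|x_{\le k}-Rb_{\le k}\|/R)$, and define
\begin{align*}
h&=\sum_k(a_{k1}-a_{k5})\big(q_{4+(R-4)a_{k3}}(x_k)-4b_ka_{k2}\big),\\
V&=\sum_kV_k,\qquad V_k=(1-a_{k1})S(x_k)^2+a_{k5}S(|x_k|-R)^2,\\
D&=\sum_ka_{k4}(B_{k-1}-B_k),\\
C_\pm&=\pm h+S(V)+2D-1 .
\end{align*}
The loss depends on $t$ only, with $L'(t)=\alpha(t-5MR)-1$. The starting point is the origin, where $C_\pm=-1$.

During stage $k$ only the $k$-th term of $h$ can be non-zero, and
\begin{equation}\label{eq:D}
D=1-(1-a_{k4})B_{k-1}-a_{k4}B_k\in[0,1].
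\end{equation}
At most one clock moves at a time, with first and second derivatives $O(1/R)$. Moreover $\|\nabla_xV\|^2\le4V$, the Hessian of $V$ in $x$ is diagonal and bounded, and $S(V)$ is constant where $V\ge6$. So all gradients are bounded by $K_0$ and $K_0$-Lipschitz, for an absolute constant $K_0$. Take $\delta=1/(10(1+K_0))$.

\emph{The corridor.} Fix $t$ in stage $k$. Put $s=a_{k1}-a_{k5}$ and $y_i=x_i-b_i(4a_{i2}+(R-4)a_{i3})$. We claim that if $\max C_\pm\le\frac12$ at $x$, then $\|y\|<2$ and, in a neighbourhood of $x$,
\begin{equation}\label{eq:corridor}
C_\pm=\pm sy_k+(1-s)y_k^2+\sum_{i\ne k}y_i^2-1 .
\end{equation}
Indeed, the hypothesis says that $|h|+S(V)+2D\le\frac32$. In particular $S(V)=V$ and $D<1$. By \eqref{eq:D}, $x_i$ has the sign of $b_i$ for all $i<k$, and also for $i=k$ in phase 5. It follows that $V_i=S(y_i)^2$ for $i\ne k$, and $V_k=(1-s)S(y_k)^2$.

By \eqref{eq:q}, in every phase $h$ is $s$ times a non-decreasing function of $y_k$ that equals $y_k$ on $[-2,2]$. Hence $|y_k|\le\frac32$ and $\sum_{i\ne k}y_i^2\le\frac32$, which gives $\|y\|<2$. As $2<R/3$, we have $B_{k-1}=1$ near $x$, and also $B_k=1$ if $a_{k4}>0$. So $D=0$ near $x$, and the claim follows.

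Now suppose that \eqref{eq:weak} holds. By \eqref{eq:corridor}, $\ip{\nabla_xC_\pm}{y}\ge C_\pm+1$. Pairing $\sum_j\gamma_j\nabla_xF_j$ with $y$ gives $1-\gamma_0-\delta\le4\delta$. If $t\le5MR$, the $t$-component of $\sum_j\gamma_j\nabla F_j$ is then at most $-1+5\delta(1+K_0)=-\frac12$, contrary to \eqref{eq:weak}. Thus $t>5MR$ and $\|x-Rb\|<2$. The signs of the coordinates of any solution therefore equal $b$.

\emph{The samples.} Let $\chi_i$ be the indicator that $x_{\le i}$ has sign pattern $b_{\le i}$, with $\chi_0=1$. Then $B_i=\chi_i\widetilde B_i$ and $\nabla B_i=\chi_i\nabla\widetilde B_i$, where $\widetilde B_i$ is defined like $B_i$ with the signs of $x$ in place of $b$.

At a point of stage $k$, the values and gradients of $C_\pm$ are therefore affine functions of $(b_k,\chi_{k-1},\chi_k)$, with coefficients that depend only on the point. The linear coefficients are $O(1)$ for values and $O(1/R)$ for gradients. A sample is obtained by hiding these three numbers, with $\beta=cU/\sigma$ for a large constant $c$. The gradient of $L$ is returned exactly.

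After rescaling, the noise is $O(U/\beta)\le\sigma$ in the values and $O(U/(\beta\ell R))\le G/2$ in the gradients. The true gradients are $O(\eps)\le G/2$. The loss can fall by at most $U(5MR+1)$. So the instance is admissible for
\[
M=\lfloor\Delta/(6UR)\rfloor=\Theta\big(\Delta G/(\sigma\eps)\big).
\]
By the chain rule, the coins behind $N$ samples have mutual information at most $3\beta^2N$ with $b$. By Fano's inequality, recovering $b$ with probability $\frac12$ requires at least $(M/2-1)\ln2$. Hence $N=\Omega(M/\beta^2)=\Omega(M\sigma^2/\kappa^2)$.
\end{proof}

Duplicating a constraint extends the bound to all $m\ge2$, and \eqref{eq:main} follows. One cannot evade it by merging the constraints into $\max(C_+,C_-)$ and using Theorem~\ref{thm:path}, because samples of $C_\pm$ do not give unbiased gradients of their maximum.

\paragraph{Constraint Qualifications}

The corridor above is thin, whereas the earlier upper bounds assume a qualification. We now show that a uniform qualification does not lower the exponent once logarithmically many constraints are allowed.

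\begin{theorem}\label{thm:cq}
In setting (W), consider only instances with $\rho$-Lipschitz gradients and $m=O(\log(1/\eps))$, in which all constraints decrease at the constant rate $G/4$ along one known coordinate. An algorithm that succeeds on these with $N$ samples has
\[
N=\Omega\Big(\frac{\Delta G\sigma}{\eps\kappa^2\log^{3/2}(1/\eps)}\Big).
\]
\end{theorem}

In such instances every convex combination of constraint gradients has norm at least $G/4$, at every point. The uniform Slater condition of \cite{mly} also holds, with a margin independent of $\eps$. As in \cite{cdhs,arjevani}, we use a chain of hidden directions. Here the only useful clue to the next direction is a small offset in the constraint values.

\begin{proof}
\emph{The instance.} We may assume $N\le\kappa^{-3}$, since otherwise the bound holds. Let $n=\lceil100\ln(1/\kappa)\rceil=O(\log(1/\eps))$ and $\delta=10^{-3}/\sqrt n$. Then $R\to\infty$ as $\eps\to0$. The variables are $\tau\in\R$ and blocks $x_1,\dots,x_M\in\R^n$. Draw independent uniform $b_k\in\{\pm1\}^n$, and put
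\[
u_k=\frac{b_k}{\sqrt n},\qquad z_k=2\ip{x_k}{u_k}-\sqrt{1+\|x_k\|^2},\qquad
\alpha_k=\alpha(z_k/R),\qquad a_k=(1-\alpha_k)\prod_{i<k}\alpha_i .
\]
The function $z_k$ is concave and $3$-Lipschitz, and its derivative along $u_k$ is at least $1$. Let
\[
\varphi(z)=\int_0^z\big(\alpha(y)-\alpha(y-R)\big)\,dy,\qquad
\psi(z)=\int_0^z\alpha(y-5)\,dy,\qquad
\pi(x)=3S\Big(\frac{\|x\|}3\Big)\frac x{\|x\|}.
\]
The map $\pi$ is bounded and $1$-Lipschitz, and is the identity for $\|x\|\le6$. Define
\[
f=\sum_k\big(20\psi(\|x_k\|)-30\varphi(z_k)\big),\qquad
h=\sum_ka_k\big(\pi(x_k)-4u_k\big)\in\R^n,
\]
and, with $\mu=G\delta/(4\eps)$,
\[
L=f+\mu\tau,\qquad C_{i,\pm}=\pm h_i-\mu\tau\quad(i=1,\dots,n).
\]
After rescaling, each constraint has slope $-G/4$ in $\tau$. We start from the feasible point $x=0$, $\mu\tau=4$. Feasible points have $\tau\ge0$, and $f\ge-30MR$. So the bound $\Delta$ holds for
\[
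M=\lfloor\Delta/(31UR)\rfloor=\Theta\big(\Delta G/(\sigma\eps\sqrt n)\big).
\]

\emph{Smoothness.} The Hessian of $f$ is block diagonal and bounded, and $\|\nabla f\|=O(\sqrt M)$. Since $1-\alpha$ is non-negative with a Lipschitz derivative, $(\alpha')^2=O(1-\alpha)$. Hence $\|\nabla\alpha_i\|^2=O((1-\alpha_i)/R^2)$. The $a_k$ are multilinear in the $\alpha_i$, and for $i<j$
\[
\sum_k\Big|\frac{\partial a_k}{\partial\alpha_i}\Big|\le2\prod_{l<i}\alpha_l,
\qquad
\sum_k\Big|\frac{\partial^2a_k}{\partial\alpha_i\partial\alpha_j}\Big|\le2\prod_{l<j,\,l\ne i}\alpha_l .
\]
Read the $\alpha_i$ as success probabilities of independent trials. Summing over the positions of the first one or two failures gives
\[
\sum_i(1-\alpha_i)\prod_{l<i}\alpha_l\le1,\qquad
\sum_{i<j}(1-\alpha_i)(1-\alpha_j)\prod_{l<j,\,l\ne i}\alpha_l\le1 .
\]
Different $\alpha_i$ depend on different blocks, so we obtain
\begin{equation}\label{eq:ak}
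\sum_k\|\nabla a_k\|^2=O(R^{-2}).
\end{equation}
Likewise, the Hessian terms of a coordinate of $h$ that involve two different $\alpha_i$ have total Frobenius norm $O(R^{-2})$. Its other Hessian terms are either block diagonal and bounded, or pair $\nabla a_k$ with a derivative of $\pi(x_k)$ and are controlled by \eqref{eq:ak}. Thus each $h_i$ has gradient and Hessian $O(1)$, and $K_0$ is absolute. After rescaling, all gradients have norm at most $G/4+O(\eps\sqrt{nM})\le G/2$.

\emph{The solutions.} Suppose that \eqref{eq:weak} holds. Its $\tau$-component gives $|2\gamma_0-1|\le8\eps/G\le\frac13$. So the numbers $\lambda_{i,\pm}=\gamma_{i,\pm}/\gamma_0$ have a sum in $[\frac12,2]$. With $\nu_i=\lambda_{i,+}-\lambda_{i,-}$ and $\Phi=f+\ip\nu h$, we get
\begin{equation}\label{eq:nu}
\|\nu\|\le2,\qquad\|\nabla\Phi\|\le6\delta,\qquad
\ip\nu h=\sum_{i,\pm}\lambda_{i,\pm}(C_{i,\pm}+\mu\tau)\ge\tfrac12\|h\|_\infty-5\delta .
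\end{equation}
If some $z_k$ lies in $[1,R]$, the derivative of $\Phi$ along $u_k$ in block $k$ is at most $20-30+2+O(1/R)$. This contradicts \eqref{eq:nu}.

Suppose next that some $z_k$ is below $1$, and take the first such $k$. Then $h=\pi(x_k)-4u_k$ in a neighbourhood. Let $y=4u_k-x_k$. At the point $4u_k$ the function $z_k$ equals $8-\sqrt{17}>3.8$. Hence $\|y\|>0.9$ and, by concavity, $z_k$ has positive derivative along $y$. The convex function $\psi(\|\cdot\|)$ is minimized at $4u_k$. So both terms of $f$ in block $k$ have non-positive derivative along $y$. There are two cases.
\begin{itemize}
\item If $\|x_k\|\ge6$, the derivative of $\|x_k\|$ along $y/\|y\|$ is at most $-(\|x_k\|-4)/(\|x_k\|+4)\le-\frac15$. That of $\Phi$ is then at most $-4+2$.
\item If $\|x_k\|<6$, then $h=-y$ and $\|y\|\le10$. The derivative of $\Phi$ along $y$ is at most $-\ip\nu h\le-0.45/\sqrt n+5\delta=-445\delta$.
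\end{itemize}
Both contradict \eqref{eq:nu}, so $z_k>R$ for all $k$. Say that a point \emph{hits} block $k$ if $z_k>0$. Since $z_k$ is $3$-Lipschitz, every solution hits every block.

\emph{The samples.} The \emph{level} of a point is the first block that it does not hit. Near a point of level $k$ we have $\varphi(z_k)=\alpha_k=0$ and $a_i=0$ for $i>k$. There $b_k$ enters the instance only through the term $-4a_kb_k/\sqrt n$ of $h$.

A sample at such a point hides the $n$ entries of $b_k$ in this term, with $\beta=cU/(\sigma\sqrt n)=O(\sqrt n\,\kappa/\sigma)$, and is otherwise exact. A sample at a point that hits all blocks is exact. By \eqref{eq:ak} and \eqref{eq:scale}, for a large constant $c$ the noise is at most $\sigma$ in each value and $G/2$ in each gradient.

Fix the internal randomness of the algorithm so that it succeeds with probability at least $\frac12$ over $b$ and the coins. Count its output as query $N+1$. Let $N_k$ be the number of samples of level $k$ drawn before the first hit of block $k$. Then $\sum_kN_k\le N$.

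Fix $k$, and compare the real run with a simulated one. In the simulation, every query is answered as if it did not hit block $k$, and the coins for $b_k$ are fair. The simulated queries are independent of $b_k$. A hit requires $\ip{x_k}{u_k}>\|x_k\|/2$. By Hoeffding's inequality, the simulation hits block $k$ with probability at most $(N+1)e^{-n/8}$. The real run hits it with probability at least $\frac12$.

Stop both runs at the first hit. Until then, their rules differ only in the bias of the coins of level $k$. By the chain rule, the divergence of the real law of $b$ and the stopped run from the simulated law is at most $n\beta^2\E N_k$. The data processing inequality gives
\[
n\beta^2\,\E N_k\ge\frac12\Big(\frac n8-\ln(N+1)\Big)-\ln2\ge\frac n{32}.
\]
Summing over $k$ yields $N\ge M/(32\beta^2)=\Omega\big(\Delta G\sigma/(\eps\kappa^2n^{3/2})\big)$.
\end{proof}

\section{Conclusions}

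We have determined, up to logarithms, how many stochastic samples it takes to train a smooth or weakly convex model under constraints. If the multipliers adapt during training, no outer search is needed. One constraint costs no more than one regularized run, and that run serves all thresholds. Several constraints cost no more either, down to the tolerance $\kappa=\eps^{3/2}$. Below it, \emph{constrained training is strictly harder than regularized training, for every algorithm}, and the extra cost is $\widetilde\Theta(\Delta G\sigma/(\eps\kappa^2))$. The same extra term is necessary and sufficient for Lipschitz models.

As is usual for non-convex training, these results concern stationary points and do not promise global optima. They also assume a feasible starting point. The exact exponent for a bounded number $m\ge2$ of constraints under a uniform qualification remains open; at $\kappa=\eps^2$ it lies between $4$ and $5$.

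\end{document}
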